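# Stale copies cost a logarithm: tight rates for DJAM with delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents that learn personal models over a network often work with outdated copies of their neighbors' models. DJAM, a method of Almeida and Xavier, does so with nothing to tune. Its guaranteed speed is set by the least convex personal loss, although the network objective may be far better conditioned. We determine how much this guarantee can be improved. Let $m$ and $\mu$ be the normalized strong convexity moduli of the personal losses and of the network objective, and let copies be at most $B$ rounds old. For large $B$, and $1/\mu$ at most polynomial in $B$, we show that the worst-case rate is of order $(m+\mu/\log B)/B$. The guarantee holds on every network, even when $m=0$. The matching example, modeled on the Khot–Vishnoi construction for unique games, has smooth losses, single-neighbor interactions, and links that delay messages without losing or reordering them. Thus a delay of $B$ rounds can slow the method by a factor $B\log B$. With quadratic losses, the logarithm disappears.

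## I. Learning personal models from stale copies

Take $n\ge2$ agents on a connected, undirected network. Agent $i$ has a convex, differentiable loss $f_i:\mathbb R^p\to\mathbb R$, and together the agents minimize

$$F(\theta)=\frac12\sum_{i<j}W_{ij}|\theta_i-\theta_j|^2+\sum_i f_i(\theta_i).\tag{1}$$

Here $|\cdot|$ is the Euclidean norm, and $W_{ij}=W_{ji}$ is positive on edges and zero elsewhere. Write $w_i=\sum_jW_{ij}$.

Two numbers describe the curvature of (1). The problem has *local modulus* $m\ge0$ if every $f_i-\frac m2w_i|\cdot|^2$ is convex. It has *global modulus* $\mu>0$ if $F-\frac\mu2\sum_iw_i|\theta_i|^2$ is convex. The global modulus can be much the larger of the two. In least squares, for instance, one agent with fewer than $p$ samples forces $m=0$, however informative its neighbors' data are. We ask how much of the global modulus the agents can exploit when their information is up to $B$ rounds old.

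**Closest related works.** Almeida and Xavier [1] introduced DJAM, extending a method for quadratic losses from [2]. They prove convergence with probability one for smooth losses with $m>0$, by showing that the largest error shrinks by $\beta=1/(1+m)$ whenever all copies have been renewed. Their argument tolerates delayed messages and gives the rate $\log(1+m)/B$. Wu et al. [3] obtain a rate of the same type for asynchronous decentralized gradient methods, again governed by the least convex loss.

Rates based on global curvature are known for other methods. The method of [4] relies on broadcasts that keep all copies current. The method of [5] needs a step size that shrinks with the delay. The recent analysis of asynchronous Jacobi in [6] treats linear systems with random updates, under a condition tying the relaxation parameter to the delay. DJAM has no such parameter.

**Contributions.** Theorem 1 shows that DJAM converges at rate at least $c\mu/(B\log(2B/\mu))$, where $c$ is an absolute constant. It needs neither local strong convexity nor Lipschitz gradients.

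Our main result, Theorem 2, is an example showing that the logarithm is necessary. For $m\le\mu\le1/32$, large $B$, and $1/\mu\le B^{O(1)}$, the two theorems give the worst-case rate

$$\Theta\!\left(\frac1B\Big(m+\frac{\mu}{\log B}\Big)\right).\tag{2}$$

So the factor $\beta$ of [1] can be improved when $m\ll\mu/\log B$. When $m\gg\mu/\log B$, the example shows that the rate $\log(1+m)/B$ is asymptotically exact, constant included.

The example needs messages that spend time in transit. We do not know whether the logarithm also occurs with the instantaneous exchanges of [1].

**Other related work.** Maximum-norm arguments for asynchronous iterations go back to [7], [8]. For gradient descent on quadratics with a tuned step size, the cost of delay is linear [9]. Lower bounds for whole classes of synchronous methods for (1) appear in [10]; ours concerns one iteration and the effect of staleness on it.

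The idea behind our example comes from Khot and Vishnoi [11]: neighboring nodes carry nearly equal orthonormal bases, yet hypercontractivity forbids a consistent choice of one vector per node. We add convex losses that encode these bases, and delays that match them up. Our guarantee uses Gaussian rounding, in the spirit of [12].

## II. DJAM with delays

Agent $i$ stores a copy $\Theta_i^j$ of the model of each neighbor $j$. Its own model at round $t$ is

$$\theta_i(t)=\arg\min_\theta\ \frac12\sum_jW_{ij}|\theta-\Theta_i^j(t)|^2+f_i(\theta).$$

When an edge is active, its two agents send each other their models. A message overwrites the corresponding copy on arrival.

A *run with ages at most $B$* is any sequence of models such that, for $t\ge B$,

$$\Theta_i^j(t)=\theta_j(t-d_{ij}(t)),\qquad 1\le d_{ij}(t)\le B.$$

This includes the algorithm of [1] whenever each edge is chosen at least once in every $B$ consecutive rounds. Let $\theta^*$ minimize (1), and let $e_i(t)=\theta_i(t)-\theta_i^*$. The *rate* of the run is

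$$r=\liminf_{t\to\infty}\ -\frac1t\log\max_i|e_i(t)|.$$

Put $P_{ij}=W_{ij}/w_i$, $\pi_i=w_i/\sum_jw_j$, and

$$g_i(v)=\big(f_i(\theta_i^*+v)-f_i(\theta_i^*)-\langle\nabla f_i(\theta_i^*),v\rangle\big)/w_i .$$

Each $g_i$ is convex and nonnegative, with $g_i(0)=0$. Subtracting the optimality conditions gives

$$e_i(t)+\nabla g_i(e_i(t))=\sum_jP_{ij}\,e_j(t-d_{ij}(t)),\qquad t\ge B.\tag{3}$$

The left side has norm at least $(1+m)|e_i(t)|$. Hence the errors stay bounded and $r\ge\log(1+m)/B$. This is the argument of [1].

For $u=(u_1,\dots,u_n)$, let

$$\|u\|_\pi^2=\sum_i\pi_i|u_i|^2,\qquad \mathcal D(u)=\frac12\sum_{i,j}\pi_iP_{ij}|u_i-u_j|^2 .$$

Having global modulus $\mu$ is equivalent to

$$\mathcal D(u)+\sum_i\pi_i\langle\nabla g_i(y_i+u_i)-\nabla g_i(y_i),u_i\rangle\ge\mu\|u\|_\pi^2\quad\text{for all }y,u.\tag{4}$$

## III. Proof of the rate guarantee

Inequality (4) concerns one vector per agent, whereas a delayed run keeps many vectors per agent in circulation. We therefore follow the *set* of recent errors of each agent, and convert these sets into single vectors to which (4) applies. Throughout this section, $\mu\le1$.

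We first remove the base points from (4). Define

$$Q_i(v)=\inf_{y\in\mathbb R^p,\ \tau>0}\ \tau^{-1}\langle\nabla g_i(y+\tau v)-\nabla g_i(y),v\rangle .$$

**Lemma 1.** *We have $Q_i(av)=a^2Q_i(v)$ for $a\ge0$, and $0\le Q_i\le2g_i$. Moreover, for all $u$,*

$$\mu\|u\|_\pi^2\le\mathcal D(u)+\sum_i\pi_iQ_i(u_i).$$

*Proof.* Rescaling $\tau$ gives homogeneity, and convexity gives $Q_i\ge0$. Integrating $\langle\nabla g_i(\tau v),v\rangle\ge\tau Q_i(v)$ over $[0,1]$ gives $Q_i\le2g_i$.

Choose $y_i,\tau_i$ that attain $Q_i(u_i)$ to within $\varepsilon$. On $[0,\tau_i]$, the nondecreasing function $t\mapsto\langle\nabla g_i(y_i+tu_i),u_i\rangle$ increases by at most $\tau_i(Q_i(u_i)+\varepsilon)$. For small $\tau$, it therefore increases by at most $\tau_i(Q_i(u_i)+\varepsilon)/\lfloor\tau_i/\tau\rfloor$ on some interval of length $\tau$. Apply (4) to $\tau u$, with base points at the left ends of these intervals. Divide by $\tau^2$, then let $\tau\to0$ and $\varepsilon\to0$. ∎

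Let $\gamma,\xi$ be independent standard Gaussian vectors in $\mathbb R^p$. In this section, $\|\cdot\|_l$ is the Gaussian $L^l$ norm. We use two standard facts [13, Ch. 5].

- If $\varphi$ is 1-Lipschitz, then $\mathbb Ee^{l(\varphi-\mathbb E\varphi)}\le e^{l^2/2}$. In particular, $\|e^\varphi\|_4\le e^2\|e^\varphi\|_1$.
- The logarithmic Sobolev inequality states that $2\,\mathbb E|\nabla\sqrt Z|^2\ge\mathbb E[Z\log(Z/\mathbb EZ)]$ for smooth, integrable $Z>0$.

For a finite set $S\subset\mathbb R^p$ containing $0$, let $h_S(\gamma)=\max_{v\in S}\langle\gamma,v\rangle$. The maximizer $v_S(\gamma)=\nabla h_S(\gamma)$ is almost surely unique. Fix an exponent $q\ge q_0$, where $q_0$ is a large absolute constant, and put $H_S=h_S^{q/2}$. Call $S$ *admissible* if $q\ge100\min\{\log|S|,3p\}$.

**Lemma 2.** *To each admissible $S$ one can assign a random vector $u_S(\gamma)$ such that, for all admissible $S,S'$ and all $i$,*

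(a) $\ \mathbb E|u_S-u_{S'}|^2\le16200\,q\,\mathbb E(H_S-H_{S'})^2$,

(b) $\ \mathbb E|u_S|^2\ge\frac q{40}\mathbb EH_S^2$,

(c) $\ \mathbb EQ_i(u_S)\le(q-1)^2\,\mathbb E[h_S^{q-2}g_i(v_S)]$.

*Proof.* Set $u_{\{0\}}=0$. For any other $S$, write $h=h_S$, $H=H_S$, $\Lambda=\|h\|_q$ and $R=\max_{v\in S}|v|$. Let $n_l$ be the $L^l$ norm of the positive part of a standard normal variable. By Stirling's formula, $n_l\sim\sqrt{l/e}$.

The function $h$ is a maximum of $|S|$ linear forms. It is also at most $R|\gamma|$, and hence at most $1.01R$ times the maximum of $\langle\gamma,\cdot\rangle$ over a $\frac18$-net of the unit sphere. Such a net exists with at most $e^{3p}$ points. Admissibility therefore gives

$$Rn_l\le\|h\|_l\le1.01\,e^{q/(100l)}Rn_l .$$

For large $q_0$, it follows that

$$\Lambda\ge R\sqrt q/2,\qquad\|h\|_{q/2}\le0.8\Lambda,\qquad\|h\|_{2q}\le2\Lambda.\tag{5}$$

Put $\sigma=1/(2\sqrt q)$, $\bar\sigma=\sqrt{1-\sigma^2}$ and $T\varphi(\gamma)=\mathbb E_\xi\varphi(\bar\sigma\gamma+\sigma\xi)$. The operator $T$ preserves expectations. Define

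$$K=\Lambda^{1/2}\max\{h,\Lambda/2\}^{(q-1)/2},\qquad Z=T(K^2),\qquad u_S=\nabla\sqrt Z .$$

The Lipschitz constant of $\log K$ is at most $qR/\Lambda\le2\sqrt q$. So, for fixed $\gamma$, the function $A(\xi)=K(\bar\sigma\gamma+\sigma\xi)$ has a 1-Lipschitz logarithm, and

$$\|A\|_4\le e^2\|A\|_1.\tag{6}$$

*(a)* Primes refer to $S'$, and hats denote normalization in $L^2$. If $S'=\{0\}$, all primed functions are taken to be zero.

We have $K=\|H\|_2\,\chi(\hat H)$, where $\chi(z)=\max\{z,2^{-q/2}\}^{1-1/q}$. The function $\chi$ is $\sqrt2$-Lipschitz and at most $\max\{z,1\}$. Also, $\|H\|_2\|\hat H-\hat H'\|_2\le2\|H-H'\|_2$. Together these give

$$\|K-K'\|_2\le3\sqrt2\,\|H-H'\|_2 .$$

Gaussian integration by parts gives $u_S=\frac{\bar\sigma}{2\sigma}\mathbb E_\xi[\xi A\hat A]$. We use the identity

$$A\hat A-A'\hat A'=(A-A')(\hat A+\hat A')-(\|A\|_2-\|A'\|_2)\hat A\hat A' .$$

For a unit vector $y$, (6) gives $\|\langle\xi,y\rangle\hat A\|_2\le3^{1/4}e^2<10$, and the same holds for $\hat A'$. By the Cauchy–Schwarz inequality, $|u_S-u_{S'}|\le30\sqrt q\,\|A-A'\|_2$. Squaring and averaging over $\gamma$ gives $\mathbb E|u_S-u_{S'}|^2\le900q\|K-K'\|_2^2$, which proves (a).

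*(b)* Under the probability density $h^q/\Lambda^q$, the mean of $h$ is at most $(\mathbb Eh^{2q}/\Lambda^q)^{1/q}\le4\Lambda$. The mean of $1/h$ is thus at least $1/(4\Lambda)$, so

$$\mathbb EZ\ge\Lambda\,\mathbb Eh^{q-1}\ge\Lambda^q/4 .$$

By (6) and (5), $\mathbb E\sqrt Z\le e^2\,\mathbb EK\le2e^2(0.8)^{(q-1)/2}\Lambda^{q/2}$. The logarithmic Sobolev inequality, followed by Jensen's inequality under the density $Z/\mathbb EZ$, gives

$$2\,\mathbb E|u_S|^2\ge\mathbb EZ\,\log\frac{\mathbb EZ}{(\mathbb E\sqrt Z)^2}\ge\frac{\Lambda^q}4\Big((q-1)\log\tfrac54-\log(16e^4)\Big).$$

For large $q_0$, the last bracket is at least $q/5$.

*(c)* Let $\omega=h^{q-2}\mathbf 1\{h>\Lambda/2\}$. Then $\nabla(K^2)=(q-1)\Lambda\omega v_S$ almost everywhere, and $\Lambda^2\omega\le2K^2$. Hence $u_S=a\bar v$, where

$$\bar v=\frac{T(\omega v_S)}{T\omega},\qquad a=\frac{\bar\sigma(q-1)\Lambda\,T\omega}{2\sqrt Z},\qquad a^2\le\frac{(q-1)^2}2\,T\omega .$$

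By Lemma 1 and the convexity of $g_i$,

$$Q_i(u_S)\le2a^2g_i(\bar v)\le(q-1)^2\,T(\omega\,g_i(v_S)).$$

Taking expectations proves (c). ∎

The next lemma says that error sets must grow as we look further into the past.

**Lemma 3.** *Let $S_i\subseteq S_i^+$ be finite sets, with each $S_i$ admissible. Suppose that for every $i$ and $v\in S_i$ there are $v_j\in S_j^+$ with $v+\nabla g_i(v)=\sum_jP_{ij}v_j$. Then, with $c_1=10^{-7}$,*

$$\sum_i\pi_i\mathbb Eh_{S_i^+}^q\ge(1+c_1\mu)\sum_i\pi_i\mathbb Eh_{S_i}^q .$$

*Proof.* Write $h_i,H_i$ for the functions of $S_i$, and $h_i^+,H_i^+$ for those of $S_i^+$. Let $v_i^*=v_{S_i}$ and $G_i=\mathbb E[h_i^{q-2}g_i(v_i^*)]$. Denote the sum on the right by $\Phi$ and the sum on the left by $\Phi+\delta$. We claim that

$$\mathbb E[h_i^{q-1}\langle\gamma,\nabla g_i(v_i^*)\rangle]\ge(q-1)G_i.\tag{7}$$

We smooth the maximum, as in the proof of the Sudakov–Fernique inequality in [14]. Let $p_v(\gamma)\propto e^{b\langle\gamma,v\rangle}$ be probabilities on $S_i$, with $b>0$, and let $Y=\sum_vp_v\nabla g_i(v)$. By convexity,

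$$\operatorname{div}Y=\frac b2\sum_{v,v'}p_vp_{v'}\langle v-v',\nabla g_i(v)-\nabla g_i(v')\rangle\ge0 .$$

Integration by parts then gives $\mathbb E[h_i^{q-1}\langle\gamma,Y\rangle]\ge(q-1)\mathbb E[h_i^{q-2}\langle v_i^*,Y\rangle]$. Letting $b\to\infty$ and using $\langle v,\nabla g_i(v)\rangle\ge g_i(v)$ proves (7).

The hypothesis implies $h_i+\langle\gamma,\nabla g_i(v_i^*)\rangle\le\sum_jP_{ij}h_j^+$. Multiply by $qh_i^{q-1}$ and take expectations. By the weighted AM–GM inequality, $qh_i^{q-1}h_j^+\le2H_iH_j^++(q-2)H_i^2$. With (7), we obtain

$$2\,\mathbb EH_i^2+q(q-1)G_i\le2\sum_jP_{ij}\mathbb E[H_iH_j^+].$$

Averaging with weights $\pi_i$ and using $\pi P=\pi$ yields

$$\sum_{i,j}\pi_iP_{ij}\mathbb E(H_i-H_j^+)^2+q(q-1)\sum_i\pi_iG_i\le\delta.\tag{8}$$

Since $0\le H_j\le H_j^+$, we also have $\sum_j\pi_j\mathbb E(H_j^+-H_j)^2\le\delta$. Therefore $\mathbb E\,\mathcal D(H)\le2\delta$.

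Now apply Lemma 1 to the vectors $u_{S_i}(\gamma)$ and average over $\gamma$. Lemma 2 and (8) give

$$\mu q\Phi/40\le32400\,q\delta+\delta .$$

Hence $\delta\ge c_1\mu\Phi$. ∎

**Theorem 1 (DJAM uses the global modulus, up to a logarithm).** *There is an absolute constant $c>0$ such that every run with ages at most $B$ satisfies*

$$r\ge\frac1B\max\left\{\log(1+m),\ \frac{c\,\mu}{\min\{p,\log(2B/\mu)\}}\right\}.$$

*If the losses are quadratic, then also $r\ge\log(1+\mu)/(2B)$.*

*Proof.* The first bound was shown in Section II. For the second, fix an integer $L$ and a round $t_0\ge LB$. For $0\le l\le L$, let

$$S_i^l=\{0\}\cup\{e_i(t):t_0-lB\le t\le t_0\}.$$

If these sets are admissible, (3) lets us apply Lemma 3 to each pair $S_i^l\subseteq S_i^{l+1}$. Put $\Psi(t)=\sum_i\pi_i|e_i(t)|^q$. We have $\mathbb Eh_S^q\le n_q^q\sum_{v\in S}|v|^q$, with equality for $S=\{0,v\}$. Thus

$$(1+c_1\mu)^L\,\Psi(t_0)\le\sum_{t=t_0-LB}^{t_0}\Psi(t).\tag{9}$$

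Take $q=C\log(2B/\mu)$ and $L=\lceil4q/(c_1\mu)\rceil$. For a large absolute constant $C$, we have $q\ge q_0$ and $LB+2\le e^{q/100}$, so the sets are admissible. Also $(1+c_1\mu)^L\ge e^{2q}$. By (9), $\Psi(t_0)$ is at most $e^{-q}$ times the maximum of $\Psi$ over the preceding $LB$ rounds. Hence

$$r\ge\frac1{LB}\ge\frac{c\mu}{B\log(2B/\mu)} .$$

Alternatively, take $q=\max\{q_0,300p\}$, which makes all the sets admissible, and $L=\lfloor t_0/B\rfloor$. Since $\Psi$ is bounded, (9) gives $r\ge\log(1+c_1\mu)/(qB)\ge c\mu/(pB)$.

For quadratic losses, write $g_i(v)=\frac12v^TA_iv$ and $M_i=(I+A_i)^{-1}$. On tuples of symmetric matrices, define $\mathcal T(\Sigma)_i=M_i(\sum_jP_{ij}\Sigma_j)M_i$. This is the second-moment operator familiar from Markov jump linear systems. Let $V$ bound all errors, and put $\Sigma^0_i=V^2I$. By (3) and the matrix convexity of $v\mapsto vv^T$, induction gives

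$$e_i(t)e_i(t)^T\preceq(\mathcal T^l\Sigma^0)_i\qquad\text{for }t\ge lB .$$

The map $\mathcal T$ preserves the positive semidefinite cone. By the Perron–Frobenius theorem for cones, its spectral radius $\lambda$ has an eigenvector $\Sigma$ in that cone. Normalize it so that $\sum_i\pi_i\operatorname{tr}\Sigma_i^2=1$, and put $a=\sum_i\pi_i\operatorname{tr}(\Sigma_iA_i\Sigma_i)$.

Pairing $\lambda(I+A_i)\Sigma_i(I+A_i)=\sum_jP_{ij}\Sigma_j$ with $\pi_i\Sigma_i$ and summing gives $\lambda(1+2a)\le1-\mathcal D(\Sigma)$, where $\mathcal D$ uses the Frobenius norm. Applying (4) column by column gives $a+\mathcal D(\Sigma)\ge\mu$. Therefore

$$\lambda\le\frac1{(1+a)(1+\mathcal D(\Sigma))}\le\frac1{1+\mu},$$

which proves the last claim. ∎

So the logarithm cannot appear for the quadratic losses of [2], or for the scalar field estimation problem of [1]. An example must be nonquadratic and high-dimensional.

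## IV. Rotating bases example

**Setup.** Each agent will own an orthonormal basis, and its loss will be nearly flat along the basis vectors. The agents cannot all pick nearly flat directions that agree with those of their neighbors, so the global modulus is large. In a delayed run, however, each agent can cycle through its basis, with the delays making its neighbors appear to agree with it.

Fix $0\le m\le\mu\le1/32$ with $\mu>0$, and an integer $D\ge320$. Put

$$\alpha=16\mu,\quad k=81^D,\quad\zeta=e^{2\pi\mathrm i/k},\quad\Omega=\mathbb Z_k^k,\quad a=(0,1,\dots,k-1)\in\Omega .$$

When measuring sizes, we represent residues in $(-k/2,k/2)$. For a distribution $\nu$ on $\Omega$, write $\hat\nu(\xi)=\mathbb E_{z\sim\nu}\zeta^{\xi\cdot z}$.

**Lemma 4.** *There is a symmetric distribution $\nu$ on $\Omega$, with $\nu(0)>0$, such that:*

(a) *its support has at most $2k^3+1$ points, all with entries of size at most $k/\sqrt D$;*

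(b) *$\mathbb E\zeta^{z_l}=1-\eta$ for every coordinate $l$, where $0\le\eta\le20\alpha/D$;*

(c) *$\hat\nu(\xi)\le1-\alpha/4$ whenever $|\xi|_1>D$.*

*Proof.* Let $b=\lfloor k/\sqrt D\rfloor$ and $M=2b+1$. For $z$ uniform on $\{-b,\dots,b\}$ and $0<|j|<k/2$, let

$$\varphi(j)=\mathbb E\zeta^{jz}=\frac{\sin(M\pi j/k)}{M\sin(\pi j/k)} .$$

If $|j|\ge k/M$, then $|\varphi(j)|\le1/2$. Otherwise $\varphi(j)>0$ and

$$1-\varphi(j)=2\,\mathbb E\sin^2(\pi jz/k)\ge\frac{8j^2b(b+1)}{3k^2}\ge\frac{|j|}D .$$

Thus a vector $z$ with independent such entries has $|\mathbb E\zeta^{\xi\cdot z}|\le1/2$ whenever $|\xi|_1>D$.

Draw $k^2$ independent vectors of this kind. By Hoeffding's inequality, the empirical mean of $\operatorname{Re}\zeta^{\xi\cdot z}$ exceeds $3/4$ for some $|\xi|_1>D$ with probability at most $k^ke^{-k^2/32}<1$. Fix a sample for which this does not happen. Average its empirical distribution over negation and cyclic shifts of the coordinates, and call the result $\nu_0$.

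Then $\nu=(1-\alpha)\delta_0+\alpha\nu_0$ satisfies (a) and (c). Part (b) follows from the symmetries and from $1-\cos(2\pi z_l/k)\le2\pi^2/D$. ∎

The agents are the points $x\in\Omega$. For $z$ in the support of $\nu$ and $s\in\{1,\dots,k-1\}$, join $x$ to $x+z+sa$ with weight $\nu(z)/(k-1)$. We call $s$ the *label* of this neighbor, as seen from $x$.

For $s\ne0$, the entries of $sa$ range over a nontrivial subgroup of $\mathbb Z_k$, so one of them has size at least $k/3>2k/\sqrt D$. Hence there are no loops, and each neighbor determines its pair $(z,s)$. The weights are symmetric under $(z,s)\mapsto(-z,k-s)$. Each agent has $w_x=1$ and fewer than $2k^4$ neighbors.

The network is connected. Its steps include $a$ and each $z+a$, so it suffices that the support of $\nu$ generate $\Omega$. If it did not, some $\xi\ne0$ and all its multiples would have $\hat\nu=1$. One of these multiples has an entry of size at least $k/3>D$, contradicting Lemma 4(c).

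**Personal losses.** Models lie in $\mathbb C^k$, which we identify with $\mathbb R^{2k}$. Let

$$v(x)=k^{-1/2}(\zeta^{x_0},\dots,\zeta^{x_{k-1}}).$$

For each $x$, the vectors $v(x+ja)$, $j\in\mathbb Z_k$, form an orthonormal basis of $\mathbb C^k$. Let $U_x$ be the unitary map that gives coordinates in this basis. With $|\cdot|_{4/3}$ denoting the $\ell_{4/3}$ norm on $\mathbb R^{2k}$, define

$$\psi(d)=\min_y\Big\{\frac\alpha{2D}|y|_{4/3}^2+\frac\alpha2|d-y|^2\Big\},\qquad f_x(\theta)=\psi(U_x\theta)+\frac m2|\theta|^2 .$$

The function $\psi$ is a Moreau envelope, so it is convex with $\alpha$-Lipschitz gradient. If $y$ is the minimizer, then $\nabla\psi(d)=\alpha(d-y)$, and this equals the gradient of $\frac\alpha{2D}|\cdot|^2_{4/3}$ at $y$. Each $f_x$ is therefore $m$-strongly convex with 1-Lipschitz gradient. The origin minimizes (1), and $g_x=f_x$.

If $d$ is a real multiple of a coordinate vector, the minimizer is $y=\frac D{D+1}d$. So, for real $t$,

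$$\nabla f_x\big(t\,v(x+ja)\big)=\Big(m+\frac\alpha{D+1}\Big)\,t\,v(x+ja).\tag{10}$$

**Lemma 5.** *This instance has global modulus $\mu$.*

*Proof.* We use two published inequalities.

- The function $\frac12|\cdot|_{4/3}^2$ is $\frac13$-strongly convex with respect to $|\cdot|_{4/3}$ [15].
- On the circle, multiplying the $j$th Fourier coefficient by $3^{-|j|/2}$ is a contraction from $L^2$ to $L^4$ [16]. By tensorization, $\|\varphi\|_4\le3^{D/2}\|\varphi\|_2$ for every trigonometric polynomial on a torus with frequencies $|\xi|_1\le D$.

The last inequality also holds on $\Omega$, because $4D<k$ makes the second and fourth moments the same on $\Omega$ and on the torus.

Fix base points $\theta_x$ and increments $u_x$. Let $d(x,\cdot)=U_xu_x$. Let $y(x,\cdot)$ be the difference between the minimizers defining $\psi$ at $U_x(\theta_x+u_x)$ and at $U_x\theta_x$. For functions on $\Omega\times\mathbb Z_k$, write $\|d\|^2=\mathbb E_x\sum_j|d(x,j)|^2$, so that $\|d\|=\|u\|_\pi$.

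Split $d=(d-y)+y$ and use the two expressions for $\nabla\psi$, one on each part. This shows that the sum in (4) is at least

$$\mathcal C=\alpha\|d-y\|^2+\frac\alpha{3D}\,\mathbb E_x|y(x,\cdot)|_{4/3}^2 .$$

The characters of $\Omega\times\mathbb Z_k$ can be written as $(x,j)\mapsto\zeta^{\xi\cdot(x+ja)+lj}$. Let $\Pi$ be the orthogonal projection onto those with $l=0$ and $|\xi|_1\le D$. We bound $\Pi d$ using the losses, and $d-\Pi d$ using the network.

For the uniform probability measure, $\Pi$ maps $L^2$ to $L^4$ with norm at most $3^{D/2}$. By duality, it maps $L^{4/3}$ to $L^2$ with the same bound. Jensen's inequality and $\sqrt k=9^D$ then give

$$\|\Pi y\|^2\le k\,3^D\Big(\mathbb E_x\frac1k\sum_j|y(x,j)|^{4/3}\Big)^{3/2}\le3^{-D}\,\mathbb E_x|y(x,\cdot)|^2_{4/3}.$$

Since $3^D\ge3D$,

$$\|\Pi d\|^2\le2\|d-y\|^2+2\|\Pi y\|^2\le2\mathcal C/\alpha.\tag{11}$$

Next, let $x'=x+z+sa$, where $x$ and $s$ are uniform, $z\sim\nu$, and all three are independent. The characters diagonalize the walk $(x,j)\to(x',j-s)$. The eigenvalue is $\hat\nu(\xi)$ if $l=0$, and $-\hat\nu(\xi)/(k-1)$ otherwise. By Lemma 4(c),

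$$\frac\alpha4\|d-\Pi d\|^2\le\frac12\,\mathbb E\sum_j|d(x,j)-d(x',j-s)|^2 .$$

Let $R_z=\operatorname{diag}(\zeta^{-z_0},\dots,\zeta^{-z_{k-1}})$. It maps $v(x'+(j-s)a)$ to $v(x+ja)$, so the sum over $j$ equals $|u_x-R_zu_{x'}|^2$. The point $x'$ is uniform and independent of $z$, so Lemma 4(b) gives $\mathbb E|u_{x'}-R_zu_{x'}|^2=2\eta\|u\|_\pi^2$. Therefore

$$\frac\alpha4\|d-\Pi d\|^2\le2\mathcal D(u)+2\eta\|u\|_\pi^2.\tag{12}$$

Combining (11) and (12) gives $(\alpha/4-2\eta)\|u\|_\pi^2\le2\mathcal D(u)+\mathcal C/2$. Since $D\ge320$, we have $2\eta\le\alpha/8$. Hence $\mathcal D(u)+\mathcal C\ge\frac\alpha{16}\|u\|_\pi^2$, which proves (4). ∎

**Results: slow runs of DJAM.** We can now state our main result.

**Theorem 2 (The logarithm is necessary).** *There are absolute constants $B_0$ and $C$ with the following property. Let $B\ge B_0$ and $0\le m\le\mu\le1/32$, with $\mu>0$. Then some instance of (1) with $w_i=1$, 1-Lipschitz loss gradients, local modulus $m$ and global modulus $\mu$ has both of the following runs with ages at most $B$.*

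(a) *A run that starts with no messages in transit, in which each agent interacts with at most one neighbor per round, no message is lost or reordered, and*
$$r\le\frac3B\Big(\log(1+m)+\frac{C\mu}{\log B}\Big).$$

(b) *A run in which each age $d_{ij}$ is constant in time and lies in $[B-B^{1/6},B]$, and*
$$r\le\frac1B\Big(\log(1+m)+\frac{C\mu}{\log B}\Big).$$

*Proof.* Use the instance above, with $D$ the largest integer such that $k=81^D\le B^{1/6}$. For large $B_0$, we have $D\ge320$ and $D=\Theta(\log B)$. Put

$$\lambda=\log\frac{1+m+\alpha/(D+1)}{1-\eta}\le\log(1+m)+\frac{41\alpha}D .$$

Given positive integers $\ell_s\equiv s\pmod k$, choose $\rho\in(0,1)$ such that $\mathbb E_s\rho^{-\ell_s}=e^\lambda$. For integer $\tau$, define

$$X_x(\tau)=\rho^\tau v(x+\tau a).$$

The lag $\ell_s$ cancels the shift by $sa$ between neighbors:

$$X_{x+z+sa}(\tau-\ell_s)=\rho^{\tau-\ell_s}\,v(x+\tau a+z).$$

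Averaging with Lemma 4(b), and then using (10), we get

$$\mathbb E_{z,s}X_{x+z+sa}(\tau-\ell_s)=e^\lambda(1-\eta)X_x(\tau)=X_x(\tau)+\nabla f_x(X_x(\tau)).\tag{13}$$

So $X$ solves (3) exactly, and $|X_x(\tau)|=\rho^\tau$.

*(a)* Take $\ell_s=s$. Group the rounds into sweeps $\tau=0,1,\dots$ of $N=\lfloor B/k\rfloor\ge k^5$ rounds each. Since degrees are below $2k^4$, greedy edge coloring splits the edges into at most $N$ matchings. In every sweep, activate these matchings one per round.

A message sent to $x$ during sweep $\tau$ by a neighbor with label $s$ is delivered at the start of sweep $\tau+s$. Each link thus delivers all its messages in order, and copies and models are constant within each sweep. From sweep $k-1$ on, all initial copies have been overwritten, and all ages lie between $1$ and $kN\le B$.

It remains to choose the initial copies. Agent $x$ starts with one vector $Y_x^s$ as its copy of every neighbor with label $s$. In sweep $\tau$, this copy is still in place exactly when $s>\tau$. We require

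$$\sum_{s>\tau}Y_x^s=\sum_{s>\tau}\mathbb E_zX_{x+z+sa}(\tau-s),\qquad\tau=0,\dots,k-2 .$$

This system is triangular and determines $Y_x^{k-1},\dots,Y_x^1$ in turn. By (13) and induction, the model of agent $x$ in every sweep $\tau\ge0$ is $X_x(\tau)$.

The mean of $s$ is $k/2$, so Jensen's inequality gives $\rho^{-k/2}\le e^\lambda$. Therefore

$$r=\frac{\log(1/\rho)}N\le\frac{2\lambda}{kN}\le\frac{3\lambda}B .$$

*(b)* Take $\ell_s\in(B-k,B]$ and $\theta_x(t)=X_x(t)$. By (13), this is a run in which copies of neighbors with label $s$ have age $\ell_s$. Its rate is

$$r=\log(1/\rho)\le\frac\lambda{B-k}\le\frac\lambda B\,(1+2B^{-5/6}).$$

Since $\lambda\le4\mu$, the correction term is absorbed into $C\mu/\log B$. ∎

Theorems 1 and 2 together prove (2). The slow run in (a) does not depend on the order of activations within a sweep. It therefore also occurs under the random edge selection of [1], with sweeps replaced by the successive periods in which every edge gets chosen. The error then shrinks by exactly $\rho$ per period.

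Part (b) shows that the logarithm comes from the differences between delays. If every age equals $B$, a run splits into $B$ interleaved synchronous runs, and Theorem 1 gives a rate of at least order $1/B$ for fixed $\mu$. When $m\le\mu/\log B$, *shortening* those delays by at most $B^{1/6}$ rounds makes the worst run slower by a factor of order $\log B$.

The example has $k^k$ agents and a very large $B_0$, so it limits guarantees that hold on all networks rather than predicting behavior on small ones. The gap between $\log B$ and $\log(B/\mu)$ remains open when $1/\mu$ is superpolynomial in $B$.

## References

[1] I. Almeida and J. Xavier, "DJAM: distributed Jacobi asynchronous method for learning personal models," *IEEE Signal Processing Letters*, 2018.

[2] P. Vanhaesebrouck, A. Bellet, and M. Tommasi, "Decentralized collaborative learning of personalized models over networks," *AISTATS*, 2017.

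[3] X. Wu, C. Liu, S. Magnússon, and M. Johansson, "Asynchronous distributed optimization with delay-free parameters," arXiv:2312.06508.

[4] A. Bellet, R. Guerraoui, M. Taziki, and M. Tommasi, "Personalized and private peer-to-peer machine learning," *AISTATS*, 2018.

[5] L. Cannelli, F. Facchinei, G. Scutari, and V. Kungurtsev, "Asynchronous optimization over graphs: linear convergence under error bound conditions," arXiv:2010.09057.

[6] E. Carson and Y. Ma, "Asynchronous Jacobi and randomized Gauss–Seidel methods in shared and distributed memory: a unified convergence-rate analysis," arXiv:2609.15605.

[7] D. Chazan and W. Miranker, "Chaotic relaxation," *Linear Algebra and its Applications*, 1969.

[8] D. P. Bertsekas and J. N. Tsitsiklis, *Parallel and Distributed Computation: Numerical Methods*. Prentice Hall, 1989.

[9] Y. Arjevani, O. Shamir, and N. Srebro, "A tight convergence analysis for stochastic gradient descent with delayed updates," *ALT*, 2020.

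[10] A. Sadiev et al., "Decentralized personalized federated learning: lower bounds and optimal algorithm for all personalization modes," arXiv:2107.07190.

[11] S. Khot and N. Vishnoi, "The unique games conjecture, integrality gap for cut problems and embeddability of negative-type metrics into $\ell_1$," *Journal of the ACM*, 2015.

[12] M. Charikar, K. Makarychev, and Y. Makarychev, "Near-optimal algorithms for unique games," *STOC*, 2006.

[13] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.

[14] S. Chatterjee, "An error bound in the Sudakov–Fernique inequality," preprint, 2005.

[15] K. Ball, E. Carlen, and E. Lieb, "Sharp uniform convexity and smoothness inequalities for trace norms," *Inventiones Mathematicae*, 1994.

[16] F. B. Weissler, "Logarithmic Sobolev inequalities and hypercontractive estimates on the circle," *Journal of Functional Analysis*, 1980.
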